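# The Exact Convexity Threshold of the D-Gap Expected Residual Model for Stochastic Affine Variational Inequality Problems and Its Application to the Traffic Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expected residual (ER) model based on the D-gap function turns a stochastic affine variational inequality problem into a smooth unconstrained problem with a parameter $\alpha>1$. On polyhedra in standard form, it is known to be convex for large $\alpha$ if the random matrix is bounded and uniformly positive definite. For square-integrable data and arbitrary random closed convex sets, we show that it is convex whenever an explicit matrix $\alpha C+B-D/\alpha$ is positive semidefinite. If the feasible sets are bounded, deterministic, or contained in the nonnegative orthant, this condition is also necessary for convexity to hold for every square-integrable constant term. For sets without lines, some $\alpha$ satisfies the condition exactly when the mean matrix is positive definite on the directions common to their affine hulls. For complementarity problems with finitely many scenarios, the model is solvable in polynomial time at or above the resulting threshold for $\alpha$, and is NP-hard arbitrarily close below it. Finally, we give a variant for traffic equilibrium that is convex for large $\alpha$ when the link costs are affine with a positive definite mean Jacobian, even if the route cost Jacobian is singular.

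**Key words:** *stochastic affine variational inequality problem, expected residual method, D-gap function, convexity, NP-hardness, traffic equilibrium problem*

**Mathematics Subject Classification:** *65K10, 90C15, 90C33, 90B20*

## 1 Introduction

Given a nonempty closed convex set $S\subseteq\mathbb R^n$ and a map $G(x)=Mx+q$, the affine variational inequality problem (AVIP) asks for a point $x\in S$ with

$$\langle G(x),y-x\rangle\ge0\quad\forall y\in S.$$

When $M$, $q$ and $S$ depend on a random element $\omega\in\Omega$, we obtain the stochastic AVIP (SAVIP). The case $S(\omega)\equiv\mathbb R^n_+$ is the stochastic linear complementarity problem (SLCP).

One vector can rarely solve all realizations. The *expected residual* (ER) method of Chen and Fukushima [2] therefore minimizes the mean of a residual function. Luo and Lin [11] used the regularized gap function [5]

$$f_a(x)=\max_{y\in S}\Big\{\langle G(x),x-y\rangle-\frac1{2a}\|x-y\|^2\Big\},\qquad a>0.$$

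The D-gap function $g_\alpha=f_\alpha-f_{1/\alpha}$, $\alpha>1$, extends the implicit Lagrangian [12]. It is nonnegative and continuously differentiable on $\mathbb R^n$, and its zeros are the solutions of the AVIP [14, 16]. Agdeppa, Yamashita and Fukushima [1] introduced the model

$$\text{ER-D}\qquad \min_{x\in\mathbb R^n}\ \theta_\alpha(x)=E[g_\alpha(x,\omega)].$$

They extended the convexity theorem of Peng [13] for the implicit Lagrangian as follows [1, Theorem 3.1(b)]. If the sets $S(\omega)=\{y\ge0\mid A(\omega)y=b(\omega)\}$ are nonempty and $M(\omega)$ is bounded and uniformly positive definite, then $\theta_\alpha$ is convex for

$$\alpha\ge\bar\alpha=\sup_{\omega\in\Omega,\ \|v\|=1}\frac{1+\|M(\omega)v\|^2}{2v^TM(\omega)v}.\tag{1.1}$$

They left open how large $\alpha$ should be and how it affects feasibility.

Later convexity results concern other residuals. Chen, Wets and Zhang [4] obtained a convex model whenever $E[M(\omega)]$ is positive semidefinite, using a nonsmooth residual with a recourse step. Chen, Pong and Wets [3] studied a two-stage model built on the regularized gap function. The convexity theorem of Hori, Yamakawa and Yamashita [8] for a distributionally robust model again assumes uniform positive definiteness. We know of no necessary and sufficient condition for ER-D. The next example shows that even monotonicity in the mean is not necessary.

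**Example 1.1.** Let $n=2$ and $M(\omega)\equiv-I$. Let $S(\omega)=\{y\ge0\mid y_\omega=1\}$, where $\omega=1,2$ are equally likely. We shall see that $\theta_\alpha$ is convex for every $q$ if and only if $\alpha\ge3$.

In this paper, we replace (1.1) by an exact criterion. For square-integrable data, we find a matrix $H_\alpha$ that bounds the curvature of $\theta_\alpha$ from below. Under a condition on the feasible sets that covers all those in [1], it is the greatest such matrix valid for every square-integrable $q$. This gives the exact threshold $\alpha^*$ and the exact modulus of strong convexity. We also identify two classes in which the criterion is exact for a single $q$, and we show that ER-D for the SLCP is NP-hard immediately below $\alpha^*$. We do not treat the constrained model ER-R of [1].

Two ingredients come from earlier work. Writing an envelope function as a quadratic plus a convex function of an affine map is familiar from splitting methods [7]. Convexity through the mean of the quadratic part appears in [4]. Here the quadratic part is adapted to the geometry of $S(\omega)$, and we prove that the remaining curvature can be made arbitrarily small in all scenarios at once.

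Section 2 treats the deterministic problem, and Section 3 contains the main theorems. Section 4 proves the complexity result. Section 5 deals with traffic equilibrium and feasibility, and Section 6 concludes.

## 2 Convexity of the D-Gap Function for AVIP

Throughout, $\alpha>1$ and $\kappa=\alpha-1/\alpha$. We write $\Pi_S$ for the projection onto $S$, and $\operatorname{aff}S$ and $\operatorname{ri}S$ for its affine hull and relative interior. Completing the square gives

$$f_a(x)=\frac a2\|G(x)\|^2-\frac1{2a}\operatorname{dist}(x-aG(x),S)^2,\tag{2.1}$$

with maximizer $\Pi_S(x-aG(x))$. Using the maximizer for $f_{1/\alpha}$ as a trial point in $f_\alpha$, we get

$$g_\alpha(x)\ge\frac\kappa2\|x-\Pi_S(x-G(x)/\alpha)\|^2.\tag{2.2}$$

Let $P$ be the orthogonal projector onto the subspace parallel to $\operatorname{aff}S$. Let $Q$ be the orthogonal projector onto the lineality space $\{v\mid S+\mathbb Rv=S\}$. The set $T=S\cap\ker Q$ contains no line, and $S=T+\operatorname{range}Q$. Define

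$$\phi(z)=\max_{y\in T}\Big\{\langle z,y\rangle-\frac12\|y\|^2\Big\},\qquad \chi(z)=\frac12\operatorname{dist}(\Pi_{\operatorname{aff}S}(z),S)^2.$$

Both functions are convex with 1-Lipschitz gradients, and $\nabla\phi=\Pi_T$. Put

$$H_\alpha(M,S)=\alpha(I-P+M^TQM)+(P-Q)M+M^T(P-Q)-\frac1\alpha(I-Q+M^TPM).$$

**Lemma 2.1.** *There is a quadratic function $h$ with Hessian $H_\alpha(M,S)$ such that*

$$g_\alpha(x)=h(x)+\frac1\alpha\phi(x-\alpha G(x))+\alpha\chi(x-G(x)/\alpha).$$

*Proof.* We have

$$\tfrac12\operatorname{dist}(z,S)^2=\tfrac12\|(I-Q)z\|^2-\phi(z)=\tfrac12\operatorname{dist}(z,\operatorname{aff}S)^2+\chi(z).\tag{2.3}$$

In (2.1), use the first expression for $a=\alpha$ and the second for $a=1/\alpha$. This gives the formula with

$$h(x)=\frac\kappa2\|G(x)\|^2-\frac1{2\alpha}\|(I-Q)(x-\alpha G(x))\|^2+\frac\alpha2\operatorname{dist}(x-G(x)/\alpha,\operatorname{aff}S)^2.$$

The Hessian of $h$ is

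$$M+M^T-\frac{I+M^TM}\alpha+\frac1\alpha(I-\alpha M)^TQ(I-\alpha M)+\alpha\Big(I-\frac M\alpha\Big)^T(I-P)\Big(I-\frac M\alpha\Big),\tag{2.4}$$

which expands to $H_\alpha(M,S)$. □

We measure curvature by the second difference $\Delta_wF(z)=F(z+w)+F(z-w)-2F(z)$. By Lemma 2.1,

$$\Delta_vg_\alpha(x)=v^TH_\alpha(M,S)v+\frac1\alpha\Delta_{(I-\alpha M)v}\phi(x-\alpha G(x))+\alpha\Delta_{(I-M/\alpha)v}\chi(x-G(x)/\alpha).\tag{2.5}$$

**Lemma 2.2.** *The following statements hold.*

(a) *$\Delta_w\phi(z)$ and $\Delta_w\chi(z)$ lie in $[0,\|w\|^2]$.*

(b) *If $\Pi_{\operatorname{aff}S}(z)\in\operatorname{ri}S$, then $\chi$ vanishes near $z$.*

(c) *Suppose that $\langle d,\cdot\rangle$ is bounded below on $T$ for every $d$ in an open set $U$. Then, for almost every $d\in U$, we have $\Delta_w\phi(z-\lambda d)\to0$ as $\lambda\to\infty$ for all $z$ and $w$.*

*Proof.* Statement (a) follows from

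$$\Delta_wF(z)=\int_0^1\langle\nabla F(z+sw)-\nabla F(z-sw),w\rangle\,ds,\tag{2.6}$$

and (b) follows from the definition of $\chi$.

(c) The concave function $d\mapsto\inf_{y\in T}\langle d,y\rangle$ is finite on $U$, so it is differentiable almost everywhere there. At a point $d$ of differentiability, $\langle d,\cdot\rangle$ has a unique minimizer $y^*$ on $T$ [15, Corollary 23.5.3, Theorems 25.1 and 25.5].

The point $y_\lambda=\Pi_T(z-\lambda d)$ minimizes $\frac12\|y-z\|^2+\lambda\langle d,y\rangle$ on $T$. Hence

$$\tfrac12\|y_\lambda-z\|^2+\lambda\langle d,y_\lambda-y^*\rangle\le\tfrac12\|y^*-z\|^2.$$

Both terms on the left are nonnegative. Thus $y_\lambda$ is bounded, and its cluster points minimize $\langle d,\cdot\rangle$ on $T$. So $y_\lambda\to y^*$ for every $z$. Now apply dominated convergence to (2.6) with $\nabla\phi=\Pi_T$. □

Since $T$ contains no line, a nonempty set $U$ as in (c) always exists [15, Corollary 13.4.2].

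**Theorem 2.3.** *For any nonempty closed convex set $S$ and any matrix $M$, the function $g_\alpha$ is convex for every $q\in\mathbb R^n$ if and only if $H_\alpha(M,S)\succeq0$.*

*Proof.* Sufficiency follows from Lemma 2.1. For necessity, fix $v\in\mathbb R^n$, $c\in\operatorname{ri}S$ and a vector $d$ for which the conclusion of Lemma 2.2(c) holds. Put

$$x=\lambda d,\qquad q=\alpha(x-c)-Mx.\tag{2.7}$$

Then

$$x-G(x)/\alpha=c,\qquad x-\alpha G(x)=\alpha^2c-(\alpha^2-1)\lambda d.\tag{2.8}$$

Apply (2.5) to $tv$. For a small fixed $t>0$, the last term vanishes for all $\lambda$. The middle term tends to zero as $\lambda\to\infty$. Convexity for every $q$ therefore forces $v^TH_\alpha(M,S)v\ge0$. □

**Remark 2.4.** The two-parameter function $f_a-f_b$, $a>b>0$, equals $(ab)^{-1/2}$ times the function $g_{\sqrt{a/b}}$ of the map $\sqrt{ab}\,G$. Our convexity criteria thus apply to it after scaling.

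## 3 ER Model for SAVIP and Its Convexity

We use the following assumptions. The second one is needed only for necessity.

**(A1)** Each $S(\omega)$ is nonempty, closed and convex, and $\omega\mapsto\Pi_{S(\omega)}(z)$ is measurable for every $z$. Moreover, $E\|M(\omega)\|^2<\infty$ and $E[\operatorname{dist}(0,S(\omega))^2]<\infty$.

**(A2)** There is a nonempty open set $U\subseteq\mathbb R^n$ such that, almost surely, $\langle d,\cdot\rangle$ is bounded below on $T(\omega)$ for all $d\in U$.

Assumption (A2) holds if all $S(\omega)$ lie in $\mathbb R^n_+$, as in [1], with $U=\operatorname{int}\mathbb R^n_+$. It also holds if all $S(\omega)$ are bounded, or if $S(\omega)$ does not depend on $\omega$. We call $q$ *admissible* if $E\|q(\omega)\|^2<\infty$. By (2.1), $\theta_\alpha$ is then finite.

We first settle measurability. Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$, and put

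$$c(\omega)=\int\Pi_{S(\omega)}(z)\,\nu(dz).$$

This vector lies in $S(\omega)$ and is square-integrable by (A1). Moreover, $c(\omega)\in\operatorname{ri}S(\omega)$. Otherwise some supporting hyperplane through $c(\omega)$ would not contain $S(\omega)$. But such a hyperplane contains $\Pi_{S(\omega)}(z)$ for almost every $z$, and by continuity for every $z$, which is a contradiction.

The matrices $P(\omega)$ and $I-Q(\omega)$ project onto the ranges of the second-moment matrices, under $\nu$, of $\Pi_{S(\omega)}(z)-c(\omega)$ and $z-\Pi_{S(\omega)}(z)$, respectively. Hence they are measurable. By (2.3), $\phi$ and $\chi$ are jointly measurable in $(z,\omega)$.

Suppressing $\omega$, define $\bar M=E[M]$ and

$$C=E[I-P+M^TQM],\qquad B=E[(P-Q)M+M^T(P-Q)],\qquad D=E[I-Q+M^TPM],$$

$$H_\alpha=E[H_\alpha(M,S)]=\alpha C+B-D/\alpha.$$

**Theorem 3.1.** *Suppose that (A1) holds.*

(a) *For every admissible $q$, the function $\theta_\alpha(x)-\frac12x^TH_\alpha x$ is convex.*

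(b) *Suppose that (A2) also holds, and let $W$ be symmetric. Then $\theta_\alpha(x)-\frac12x^TWx$ is convex for every admissible $q$ if and only if $W\preceq H_\alpha$.*

*In particular, under (A1) and (A2), ER-D is convex for every admissible $q$ if and only if $H_\alpha\succeq0$. The best convexity modulus valid for all such $q$ is $\lambda_{\min}(H_\alpha)$.*

*Proof.* (a) By Lemma 2.1, $g_\alpha(x,\omega)-\frac12x^TH_\alpha(M(\omega),S(\omega))x$ is convex for each $\omega$. Take expectations.

(b) Sufficiency follows from (a). For necessity, fix $v\in\mathbb R^n$ and $\varepsilon>0$. The random vectors $u=(I-\alpha M)v$ and $w=(I-M/\alpha)v$ are square-integrable.

By Lemma 2.2(a) and (b), $t^{-2}\Delta_{tw}\chi(c)$ is at most $\|w\|^2$ and, for each $\omega$, vanishes for small $t$. By dominated convergence, we can fix $t>0$ with

$$\alpha t^{-2}E[\Delta_{tw}\chi(c)]<\varepsilon.$$

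Next let $U'\subseteq U$ be an open ball, and consider

$$\Phi_\lambda(d,\omega)=\Delta_{tu}\phi\big(\alpha^2c-(\alpha^2-1)\lambda d\big)\in[0,t^2\|u\|^2].$$

For almost every $\omega$, Lemma 2.2(c) shows that the integral of $\Phi_\lambda(\cdot,\omega)$ over $U'$ tends to zero as $\lambda\to\infty$. By dominated convergence and Fubini's theorem, so does the integral of $d\mapsto E[\Phi_\lambda(d,\omega)]$. Hence there are deterministic $\lambda$ and $d$ with

$$(\alpha t^2)^{-1}E[\Phi_\lambda(d,\omega)]<\varepsilon.$$

Define $x$ and $q(\omega)$ by (2.7). The point $x$ is deterministic, and $q$ is admissible. For this $q$, (2.5) and (2.8) give

$$v^TWv\le t^{-2}\Delta_{tv}\theta_\alpha(x)<v^TH_\alpha v+2\varepsilon.$$

Since $v$ and $\varepsilon$ are arbitrary, $W\preceq H_\alpha$. □

To decide when some $\alpha$ satisfies the criterion, we use a variant of Finsler's lemma.

**Lemma 3.2.** *Let $C,D\succeq0$, let $B$ be symmetric, and suppose that $Z=\ker C\cap\ker D\subseteq\ker B$. Then $\alpha C+B-D/\alpha\succeq0$ for some $\alpha>1$ if and only if $v^TBv>0$ for all $v\in\ker C\setminus Z$.*

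*Proof.* For $v\in\ker C\setminus Z$, semidefiniteness gives $v^TBv\ge v^TDv/\alpha>0$.

Conversely, suppose that semidefiniteness fails for every $\alpha>1$. All three matrices vanish on $Z$, so there are unit vectors $v_k\in Z^\perp$, $k\ge2$, with

$$k\,v_k^TCv_k+v_k^TBv_k<v_k^TDv_k/k.$$

Any cluster point $v$ is a unit vector in $Z^\perp\cap\ker C$ with $v^TBv\le0$. □

Put $\alpha^*=\inf\{\alpha>1\mid H_\alpha\succeq0\}$, with $\inf\emptyset=\infty$, and

$$N=\{v\mid Pv=v,\ QMv=0\ \text{a.s.}\},\qquad N_0=\{v\in N\mid Qv=v,\ PMv=0\ \text{a.s.}\}.$$

If no $S(\omega)$ contains a line, then $N_0=\{0\}$ and $N$ consists of the directions almost surely parallel to $\operatorname{aff}S(\omega)$.

**Theorem 3.3.** *Suppose that (A1) holds.*

(a) *For $\alpha>1$, we have $H_\alpha\succeq0$ if and only if $\alpha\ge\alpha^*$.*

(b) *$\alpha^*$ is finite if and only if $v^T\bar Mv>0$ for all $v\in N\setminus N_0$.*

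(c) *Suppose that no $S(\omega)$ contains a line and that $\alpha^*<\infty$. Then $\alpha^*$ is the largest real root of*

$$\det(\alpha^2C+\alpha B-D)=0.$$

*For $\alpha>\alpha^*$ and admissible $q$, the function $\theta_\alpha$ is strongly convex with modulus $1/\alpha^*-1/\alpha$, and ER-D has a unique solution.*

*Proof.* (a) Since $C,D\succeq0$, the matrix $H_\alpha$ is continuous and nondecreasing in $\alpha$.

(b) We have $\ker C=N$ and $\ker C\cap\ker D=N_0$. If $v\in N_0$, then $(P-Q)v=0$ and $(P-Q)Mv=0$ almost surely, so $Bv=0$. If $v\in N$, then $v^TBv=2v^T\bar Mv$. Lemma 3.2 gives the claim.

(c) Here $D\succeq I$. For $\alpha>\alpha^*$, it follows that

$$H_\alpha\succeq H_{\alpha^*}+(1/\alpha^*-1/\alpha)I\succeq(1/\alpha^*-1/\alpha)I.$$

It remains to show that $H_{\alpha^*}$ is singular. If $\alpha^*>1$, this follows from minimality. If $\alpha^*=1$, it follows from $H_1=-E[(I-M)^T(P-Q)(I-M)]\preceq0$. □

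**Remark 3.4.** The last two terms of (2.4) are positive semidefinite. Hence $\alpha^*\le\bar\alpha$ under the hypotheses of [1]. The proof of Theorem 3.1(a) needs no integrability of $q$ or $S$ if $\theta_\alpha$ may take the value $+\infty$, so it contains the convexity statement (1.1).

For the polyhedra of [1], $N$ is contained in $\{v\mid A(\omega)v=0\text{ a.s.}\}$. If this space is trivial, then ER-D is strongly convex for large $\alpha$ for *every* square-integrable $M$.

Theorem 3.1 also corrects the modulus $\alpha-\bar\alpha$ stated in [1]. For $n=1$, $S=\mathbb R_+$ and $M=1$, the best modulus is $2-2/\alpha$.

**Example 3.5.** In Example 1.1, we have $C=I/2$, $B=-I$ and $D=3I/2$, so $\alpha^*=3$. If $n=1$, $S=\mathbb R_+$ and $M$ is Gaussian with mean $\mu>0$ and variance $\sigma^2>0$, then $\alpha^*=(1+\mu^2+\sigma^2)/(2\mu)$. In this case $M$ is unbounded and is negative with positive probability.

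A particular $q$ may give a convex model below $\alpha^*$. For instance, $M=0$ and $q=0$ give $g_\alpha=\frac\kappa2\operatorname{dist}(\cdot,S)^2$. The next theorem describes two situations in which this cannot happen.

**Theorem 3.6.** *Suppose that (A1) holds, and fix an admissible $q$.*

(a) *Let $\Omega$ be finite and let each $S(\omega)$ be a polyhedron. Suppose that there is a point $x^0$ such that, for every $\omega$, $\Pi_{S(\omega)}(x^0)\in\operatorname{ri}S(\omega)$ and $\langle G(x^0,\omega),\cdot\rangle$ has a unique minimizer on $S(\omega)$. Then, for all sufficiently large $\alpha$, $\theta_\alpha$ is convex if and only if $H_\alpha\succeq0$.*

(b) *Let $S(\omega)\equiv\mathbb R^n_+$. Suppose that some $x^0$ satisfies $x^0/\alpha<M(\omega)x^0<\alpha x^0$ componentwise, almost surely. Then $\theta_\alpha$ is convex if and only if $H_\alpha\succeq0$.*

*Proof.* Only necessity needs proof.

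(a) Fix $\omega$, and let $y^*$ be the unique minimizer. Then $T=S$, and $-G(x^0)$ is interior to the normal cone of the polyhedron $S$ at $y^*$. For large $\alpha$, so is $x^0-\alpha G(x^0)-y^*$. Thus $\nabla\phi\equiv y^*$ near $x^0-\alpha G(x^0)$.

Also $\Pi_{\operatorname{aff}S}(x^0)=\Pi_S(x^0)\in\operatorname{ri}S$. So, for large $\alpha$, $\chi$ vanishes near $x^0-G(x^0)/\alpha$. Since $\Omega$ is finite, Lemma 2.1 shows that, for large $\alpha$, $\theta_\alpha$ is quadratic near $x^0$ with Hessian $H_\alpha$.

(b) Here $\phi(z)=\frac12\|z_+\|^2$ and $\chi(z)=\frac12\|(-z)_+\|^2$. Let $x=\lambda x^0$ and $\lambda\to\infty$. Almost surely, all components of $x-\alpha G(x)$ tend to $-\infty$ and all components of $x-G(x)/\alpha$ tend to $+\infty$. By (2.5) and dominated convergence, $\Delta_v\theta_\alpha(\lambda x^0)\to v^TH_\alpha v$ for every $v$. □

For a deterministic polytope and finite $\Omega$, the hypothesis of (a) holds for Lebesgue-almost every $q$. For such $q$, ER-D is convex for all large $\alpha$ exactly when $\bar M$ is positive definite on $N$.

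## 4 Complexity of the ER Model Below the Threshold

Convexity is sought in order to compute a global solution. We now show that, unless P = NP, no reformulation can guarantee this in polynomial time on a range extending a fixed distance below $\alpha^*$.

**Theorem 4.1.** *Fix a rational $\alpha>1$ and a number $\varepsilon>0$. Consider ER-D for SLCPs with finitely many scenarios and rational data.*

(a) *On instances with $\alpha^*\le\alpha$, ER-D can be solved in polynomial time.*

(b) *On instances with $\alpha^*\le\alpha+\varepsilon$, it is NP-hard to decide whether $\inf\theta_\alpha$ is at most a given rational number. This holds even with two scenarios and a deterministic symmetric positive definite $M$.*

*Proof.* (a) Use Lemma 2.1 and the identity $\|z_+\|^2=\min\{\|s\|^2\mid s\ge z\}$. They express ER-D as a convex quadratic program of polynomial size. Such programs are solvable in polynomial time [9].

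(b) By Lemma 2.1, $g_\alpha(x)=\sum_i\psi(x_i,G_i(x))$, where

$$\psi(s,g)=sg-\frac{s^2+g^2}{2\alpha}+\frac{(s-\alpha g)_+^2+(g-\alpha s)_+^2}{2\alpha}.$$

If only the first positive part is nonzero, then $\psi=\kappa g^2/2$. If only the second is nonzero, then $\psi=\kappa s^2/2$.

*Step 1: a one-dimensional model with two global minimizers.* Choose a rational $m\in(0,1)$ with

$$\alpha<\frac{1+m^2}{2m}<\alpha+\varepsilon.\tag{4.1}$$

Then $\alpha m<1$ and $h_0=2m-(1+m^2)/\alpha<0$. For a rational $r\in(m,1)$, put $p=(1-r^2)/(1-m^2)$. Let $\xi$ equal $1-r$ with probability $1-p$ and $-r$ with probability $p$. Define

$$F(s)=E[\psi(s,ms+\xi)],\qquad l=\frac{1-r}{\alpha-m},\qquad u=\frac{\alpha(1-r)}{1-\alpha m}.$$

Note that $0<l<u$.

Write $g=ms+\xi$. The function $s\mapsto\psi(s,g)$ is continuously differentiable and piecewise quadratic. Its second derivative is $h_0$, increased by $(1-\alpha m)^2/\alpha$ where $s>\alpha g$ and by $(\alpha-m)^2/\alpha$ where $g>\alpha s$. Taken alone, these increases give $\kappa m^2$ and $\kappa$, respectively.

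For $\xi=1-r$, the two inequalities read $s>u$ and $s<l$. For $\xi=-r$, at least one holds at every $s$, and only the first holds for $s\ge0$. Hence, wherever $F''$ exists,

$$F''\ge\kappa m^2\ \text{ outside }[l,u],\qquad F''=(1-p)h_0+p\kappa m^2\ \text{ inside }[l,u].$$

Moreover,

$$F(s)=\frac\kappa2\begin{cases}(1-p)s^2+p(ms-r)^2,&0\le s\le l,\\ (1-p)(ms+1-r)^2+p(ms-r)^2,&s\ge u.\end{cases}$$

Since $1-p+pm^2=r^2$, these two quadratics have the same minimum value $F^*=\kappa p(1-p)/2$. Their minimizers are $s_0=pm/r$ and $s_1=(p+r-1)/m$.

As $r\uparrow1$, we have $p\to0$ and

$$\frac{s_0}{1-r}\to\frac{2m}{1-m^2}<\frac1{\alpha-m},\qquad \frac{s_1}{1-r}\to\frac{1+m^2}{m(1-m^2)}>\frac\alpha{1-\alpha m}.$$

Each of these inequalities is equivalent to $2\alpha m<1+m^2$. We can therefore fix $r$ so that $0<s_0<l<u<s_1$ and $F$ is concave on $[l,u]$. On each of the two remaining half-lines, $F$ is strongly convex with minimum $F^*$ attained in the interior. Consequently, for some $c_0>0$,

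$$F(s)\ge F^*+c_0\operatorname{dist}(s,\{s_0,s_1\})^2\quad\forall s\in\mathbb R.\tag{4.2}$$

The function $\gamma(s)=E[\partial_g\psi(s,ms+\xi)]$ is Lipschitz continuous. It satisfies $\gamma(s_0)=-\kappa p(1-p)/r$ and $\gamma(s_1)=0$. Thus

$$\eta=(\gamma(s_1)-\gamma(s_0))(s_1-s_0)$$

is a positive rational number.

*Step 2: coupling.* We reduce from the NP-complete problem of deciding whether a simple graph has a cut with at least $k$ edges [6]. Let the graph have $n$ vertices and Laplacian $\Lambda$, so that $0\preceq\Lambda\preceq nI$. Set

$$M=mI-\delta\Lambda,\qquad q=\xi\,(1,\dots,1)^T,\qquad\delta=\delta_0n^{-3}.$$

The rational $\delta_0\in(0,1]$ is fixed below. It and all other constants depend only on $\alpha$ and $\varepsilon$.

The eigenvalues of $M$ lie in $[m-\delta_0,m]$. For small $\delta_0$, they are positive, and $\alpha^*$ is the maximum of $(1+\lambda^2)/(2\lambda)$ over these eigenvalues $\lambda$. By (4.1), we may assume that $\alpha^*\le\alpha+\varepsilon$.

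Since $\nabla\psi$ is Lipschitz continuous,

$$\theta_\alpha(x)=\sum_iF(x_i)-\delta\sum_i\gamma(x_i)(\Lambda x)_i+O(\delta^2n^2\|x\|^2).$$

Let $y$ be a point of $\{s_0,s_1\}^n$ nearest to $x$, and put $\rho=\|x-y\|$. Let $\operatorname{cut}(y)$ be the number of edges $ij$ with $y_i\ne y_j$. Then $\sum_i\gamma(y_i)(\Lambda y)_i=\eta\operatorname{cut}(y)$. Replacing $y$ by $x$ changes this sum by $O(n\rho(\sqrt n+\rho))$. Hence, for a constant $c_1$ independent of $\delta_0$,

$$\Big|\theta_\alpha(x)-\sum_iF(x_i)+\delta\eta\operatorname{cut}(y)\Big|\le c_1\big[\delta n\rho(\sqrt n+\rho)+\delta^2n^2(n+\rho^2)\big].\tag{4.3}$$

Put $c_2=c_1+c_1^2/(2c_0)$, and require $4c_1\delta_0\le c_0$ and $4c_2\delta_0\le\eta$. We have

$$c_1\delta n^{3/2}\rho\le\frac{c_0}2\rho^2+\frac{c_1^2}{2c_0}\delta^2n^3,\qquad\delta^2n^3=\delta_0\delta.$$

So the right side of (4.3) is at most $c_0\rho^2+\delta\eta/4$. By (4.2),

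$$\theta_\alpha(x)\ge nF^*-\delta\eta\big(\operatorname{cut}(y)+\tfrac14\big),\qquad\theta_\alpha(y)\le nF^*-\delta\eta\big(\operatorname{cut}(y)-\tfrac14\big).$$

Therefore a cut with at least $k$ edges exists if and only if $\inf\theta_\alpha\le nF^*-\delta\eta(k-\frac12)$. All data are rational and of polynomial size. □

## 5 Application to the Traffic Equilibrium Problem

Let $x$ be the vector of route flows in a network. Let $K$ be the link-route incidence matrix, and let $\Gamma$ be the incidence matrix of routes and origin-destination pairs. Suppose that the demands are $b(\omega)>0$ and the link costs are $J(\omega)Kx+\tau(\omega)$, where $b$, $J$ and $\tau$ are square-integrable. The user equilibrium problem is the SAVIP with

$$S(\omega)=\{x\ge0\mid\Gamma^Tx=b(\omega)\},\qquad M(\omega)=K^TJ(\omega)K,\qquad q(\omega)=K^T\tau(\omega).$$

Here $Q=0$, $P$ projects onto $\ker\Gamma^T$, and $N=\ker\Gamma^T$.

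By Theorem 3.3, $\alpha^*$ is finite exactly when $\bar M$ is positive definite on $\ker\Gamma^T$. This fails whenever $\ker K\cap\ker\Gamma^T\ne\{0\}$, even for increasing link costs. The test network of [1] is such a case.

**Example 5.1.** The network in [1, Section 5] has one origin-destination pair and six routes. For the data used in Sections 5.1 and 5.2 there, $\omega\in[0.4,0.6]$, $b(\omega)\in[100,200]$ and

$$q(\omega)=(130+100\omega,\ 180+40\omega,\ 220,\ 150+40\omega,\ 190,\ 120)^T.$$

The vector $v=(0,1,-1,-1,1,0)^T$ satisfies $Kv=0$ and $\Gamma^Tv=0$. Thus $Mv=0$ and $v^TH_\alpha v=-4/\alpha$. Let $\alpha\ge3$, and apply (2.5) at $x=0$.

No component of $q$ exceeds the average of its components by more than $43$. Hence every component of $\Pi_{\operatorname{aff}S}(-q/\alpha)$ is at least $100/6-43/3>1$, and the $\chi$ term vanishes.

For $|s|\le1$, the sixth component of $-\alpha q+sv$ exceeds the third by more than $200$. Its projection onto $S$ therefore has third component zero. Only three entries of $v$ then contribute to the inner product in (2.6), which gives $\Delta_v\phi(-\alpha q)\le2\sqrt3$. It follows that

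$$\Delta_v\theta_\alpha(0)\le(2\sqrt3-4)/\alpha<0.$$

So this ER-D model is nonconvex for every $\alpha\ge3$.

Convexity can be restored by measuring the first proximal term in link flows. General proximal terms go back to [5, 10], and a link-flow ER formulation with recourse appears in [3]. Put $V=K^TK/\|K\|^2$, so that $0\preceq V\preceq I$, and define

$$\tilde g_\alpha(x,\omega)=\max_{y\in S(\omega)}\Big\{\langle G(x,\omega),x-y\rangle-\frac1{2\alpha}(x-y)^TV(x-y)\Big\}-f_{1/\alpha}(x,\omega).$$

Let $\tilde\theta_\alpha(x)=E[\tilde g_\alpha(x,\omega)]$ and $\bar S=\{x\ge0\mid\Gamma^Tx=E[b]\}$.

**Theorem 5.2.** *In the setting of this section, the following statements hold.*

(a) *The function $\tilde g_\alpha(\cdot,\omega)$ is nonnegative, and its zeros are the equilibria of scenario $\omega$. The function $\tilde\theta_\alpha$ is continuously differentiable and has a minimizer.*

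(b) *If $E[J]$ is positive definite on $K(\ker\Gamma^T)$, then, for all sufficiently large $\alpha$, $\tilde\theta_\alpha$ is convex and all its minimizers have the same link flows.*

(c) *For every $\alpha>1$, every stationary point $x$ of $\theta_\alpha$ or of $\tilde\theta_\alpha$ satisfies*

$$\operatorname{dist}(x,\bar S)\le\frac{E[(1+\alpha\|M\|)\operatorname{diam}S]}{\alpha^2-1}.$$

*Proof.* (a) Since $V\preceq I$, we have $\tilde g_\alpha\ge g_\alpha$. At an equilibrium, both maxima defining $\tilde g_\alpha$ are zero. This proves the first assertion.

The first maximum equals

$$\langle G(x),x\rangle-\frac1{2\alpha}x^TVx+\max_{y\in S}\Big\{\langle Vx/\alpha-G(x),y\rangle-\frac1{2\alpha}y^TVy\Big\}.\tag{5.1}$$

Because $Vx/\alpha-G(x)\in\operatorname{range}K^T$, the last maximand is a strongly concave function of $Ky$. The last term is therefore convex and continuously differentiable in $x$.

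Let $\tilde y$ be a maximizer in (5.1), and let $\hat y=\Pi_S(x-G(x)/\alpha)$. Then

$$\nabla\tilde g_\alpha(x)=(\alpha I-V/\alpha)(x-\hat y)+(M^T-V/\alpha)(\hat y-\tilde y).\tag{5.2}$$

For $x$ in a bounded set, this gradient has an integrable bound. So $\tilde\theta_\alpha$ is continuously differentiable. By (2.2), $\tilde\theta_\alpha(x)\ge\frac\kappa2E[\operatorname{dist}(x,S)^2]$, which is coercive. Hence a minimizer exists.

(b) Combine (5.1) with the expression for $f_{1/\alpha}$ used in Lemma 2.1. This shows that $\tilde\theta_\alpha(x)-\frac12x^T\tilde H_\alpha x$ is convex, where

$$\tilde H_\alpha=\alpha(I-P)+(P\bar M+\bar M^TP)-\frac1\alpha\big(V+E[M^TPM]\big).$$

Apply Lemma 3.2 to these three matrices. Here $Z=\ker\Gamma^T\cap\ker K$, and the middle matrix vanishes on $Z$. For $v\in\ker\Gamma^T\setminus Z$, its quadratic form is $2(Kv)^TE[J]Kv>0$.

Hence $\tilde H_{\alpha_1}\succeq0$ for some $\alpha_1>1$. For $\alpha>\alpha_1$, we get $\tilde H_\alpha\succeq(1/\alpha_1-1/\alpha)V$. Thus $\tilde\theta_\alpha$ is convex, and any two minimizers differ by an element of $\ker V=\ker K$.

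(c) Take expectations in (5.2) and use $\alpha I-V/\alpha\succeq\kappa I$. At a stationary point, this gives

$$\kappa\|x-E[\hat y]\|\le E[(\|M\|+1/\alpha)\operatorname{diam}S].$$

Since $E[\hat y]\in\bar S$, the bound follows. The same argument with $V=I$ applies to $\theta_\alpha$. □

In Example 5.1, $J(\omega)$ is symmetric and strictly diagonally dominant with positive diagonal, so (b) applies. Statement (c) explains the observation in [1] that the total route flow approaches the mean demand as $\alpha$ grows.

## 6 Conclusion

Under (A1) and (A2), ER-D is convex for every square-integrable $q$ exactly when $\alpha C+B-D/\alpha\succeq0$. For sets without lines, this requires positive definiteness only of the mean matrix and only on the directions common to the affine hulls. The threshold, when finite, is then obtained from one quadratic eigenvalue problem. For SLCPs with finitely many scenarios, the same threshold separates polynomial solvability from NP-hardness. For traffic networks with affine link costs and a positive definite mean Jacobian, a link-flow proximal term restores convexity for large $\alpha$.

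We have not characterized convexity for an individual $q$ outside the cases of Theorem 3.6, and our results do not cover nonlinear maps.

## References

[1] R.P. Agdeppa, N. Yamashita and M. Fukushima, Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem, *Pacific Journal of Optimization* 6 (2010) 3–19.

[2] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Mathematics of Operations Research* 30 (2005) 1022–1038.

[3] X. Chen, T.K. Pong and R.J.-B. Wets, Two-stage stochastic variational inequalities: an ERM-solution procedure, *Mathematical Programming* 165 (2017) 71–111.

[4] X. Chen, R.J.-B. Wets and Y. Zhang, Stochastic variational inequalities: residual minimization smoothing sample average approximations, *SIAM Journal on Optimization* 22 (2012) 649–673.

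[5] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming* 53 (1992) 99–110.

[6] M.R. Garey, D.S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoretical Computer Science* 1 (1976) 237–267.

[7] P. Giselsson and M. Fält, Envelope functions: unifications and further properties, *Journal of Optimization Theory and Applications* 178 (2018) 673–698.

[8] A. Hori, Y. Yamakawa and N. Yamashita, Distributionally robust expected residual minimization for stochastic variational inequality problems, arXiv:2111.07500.

[9] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, Polynomial solvability of convex quadratic programming, *Soviet Mathematics Doklady* 20 (1979) 1108–1111.

[10] T. Larsson and M. Patriksson, A class of gap functions for variational inequalities, *Mathematical Programming* 64 (1994) 53–79.

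[11] M.J. Luo and G.H. Lin, Expected residual minimization method for stochastic variational inequality problems, *Journal of Optimization Theory and Applications* 140 (2009) 103–116.

[12] O.L. Mangasarian and M.V. Solodov, Nonlinear complementarity as unconstrained and constrained minimization, *Mathematical Programming* 62 (1993) 277–297.

[13] J.M. Peng, Convexity of the implicit Lagrangian, *Journal of Optimization Theory and Applications* 92 (1997) 331–341.

[14] J.M. Peng, Equivalence of variational inequality problems to unconstrained minimization, *Mathematical Programming* 78 (1997) 347–355.

[15] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[16] N. Yamashita, K. Taji and M. Fukushima, Unconstrained optimization reformulations of variational inequality problems, *Journal of Optimization Theory and Applications* 92 (1997) 439–456.
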